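# On the amplification exponent of random multiplex networks rejecting polynomial disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiplex integral protocols reject polynomial disturbances, and contraction arguments give sufficient conditions under which they do not amplify the residual ones. We determine the amplification itself. We consider $N$ identical time-invariant agents with a constant delay, on random regular layers that may be directed or undirected and need not commute. Whenever the linearised network is exponentially stable in the Euclidean norm, uniformly in $N$, its peak gain is $N^{\alpha+o(1)}$ with high probability. The exponent $\alpha\in[0,1/2)$ is determined by the summability of a kernel on an infinite tree, and can be positive even when every agent sees the leader. The nonlinear network obeys the same law for disturbances of amplitude $N^{-b}$ with $b>\alpha$. For linear leader–follower networks we also give a necessary and sufficient condition for scalability. In a robot formation example, wiring the layers independently changes the linearised peak gain from bounded to about $N^{0.30}$, with the same gains and layer degrees.

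## 1. Introduction

A network is *scalable* if the largest deviation of an agent is bounded in terms of the largest disturbance, by a bound that does not depend on the number $N$ of agents. Xie and Russo (2022a) combined this requirement with the rejection of ramps. Their protocol stacks integrators on the layers of a multiplex network, and they give a contraction condition that makes it scalable. A failed contraction test, however, tells the designer little. The network may still be scalable, or it may amplify disturbances slightly or severely. This paper determines how fast the amplification grows for a given protocol on a typical topology of bounded degree.

### Related works.

Scalability extends string stability to general topologies (Besselink and Knorn, 2018). Sufficient conditions are available with delays (Xie et al., 2021), integral action (Silva et al., 2021) and polynomial disturbances of any order (Xie and Russo, 2022b). Geometric amplification along a string is classical (Seiler et al., 2004). High-order consensus loses stability when the algebraic connectivity tends to zero, which can be avoided on expanders such as random regular graphs (Tegling et al., 2019, 2023). Eigenvalue criteria of this kind do not determine the peak gain. Moreover, the master stability reduction (Pecora and Carroll, 1998) does not decouple non-commuting layers; see Battiston et al. (2026) for a survey and Burbano Lombana and di Bernardo (2016) for multiplex PI control.

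Our proofs use the strong convergence of random permutations (Bordenave and Collins, 2019) and the inequality of Haagerup (1979). The dependence of spectra on the choice of $\ell^p$ norm is classical on trees (Figà-Talamanca and Steger, 1994), and Samei and Wiersma (2020) study it by interpolation. The closest results that we know for finite graphs compute mixing times of random walks from a covering graph (Lubetzky and Peres, 2016; Bordenave and Lacoin, 2022). Those concern nonnegative kernels. Closed-loop responses are complex and matrix valued, so contributions from different paths can cancel.

### Statement of contributions.

All results concern identical time-invariant agents, a constant delay and the bounded-degree topologies defined in Section 2.

1. On random topologies we find the exact growth exponent of the linearised gain, in every spatial $q$-norm with $2\le q\le\infty$ (Proposition 1). The hypotheses are equivalent to uniform Euclidean exponential stability of the linearisation. The same exponent governs the nonlinear network under small disturbances.
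2. A globally Lipschitz leader–follower protocol that is scalable on random topologies is scalable on all topologies. For linear networks we characterise this property (Proposition 2).
3. For nearest-neighbour protocols, the exponent is obtained from algebraic equations whose size does not depend on $N$ (Proposition 3). We solve them for a formation that rejects ramps.

## 2. Mathematical preliminaries

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm. For a block vector $v=(v_i)$, $|v|_q$ is the $\ell^q$ norm of $(|v_i|)$, and $\|\cdot\|_q$ is the induced norm. The projection $\Pi$ replaces each block by the average of all blocks, and $J_0:=I-\Pi$. We set $\mathbb C_+:=\{s:\operatorname{Re}s\ge0\}$. The positive constants $C,c$ may change from line to line, but never depend on $N$ or on the topology.

Fix a finite set of *ports*, each declared directed or undirected. A *topology* assigns to each port $a$ a permutation $\pi_a$ of the $N$ agents, which is an involution if $a$ is undirected. Agent $\pi_a(i)$ is the neighbour of $i$ on port $a$.

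In the *random topology*, $N$ is even and the $\pi_a$ are independent. They are uniform permutations on directed ports and uniform perfect matchings on undirected ones. An event holds *with high probability* (w.h.p.) if its probability tends to one as $N\to\infty$. A random quantity equals $N^{b+o(1)}$ if, for each $\varepsilon>0$, it lies between $N^{b-\varepsilon}$ and $N^{b+\varepsilon}$ w.h.p.

Let $\mathcal A$ consist of the ports and their formal inverses, with $a^{-1}=a$ for undirected ports. The reduced words in $\mathcal A$ form a group $\mathbb G$, a free product of copies of $\mathbb Z$ and $\mathbb Z_2$, whose Cayley graph is a tree. We denote the empty word by $o$ and the length of a word $g$ by $|g|$. Following $g$ from agent $i$ leads to an agent denoted $ig$.

A *kernel* is a map $E:\mathbb G\to\mathbb C^{n\times n}$, with norms $|E|_p:=(\sum_g\|E(g)\|^p)^{1/p}$. The kernel $\delta_g$ equals $I$ at $g$ and zero elsewhere. Kernels act on the network and on the tree by
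$$
(E_Nv)_i:=\sum_gE(g)v_{ig},\qquad (E_{\mathbb G}v)_{g'}:=\sum_gE(g)v_{g'g}.
$$
Convolution of kernels corresponds to composition. If $|E|_1<\infty$, then $E_N$ commutes with $\Pi$ and $\|E_N\|_q\le|E|_1$.

Suppose that $P$ is finitely supported and $P_{\mathbb G}$ is invertible on $\ell^2$. The inverse commutes with left translations, so it equals $R_{\mathbb G}$ for a kernel $R$ with $|R|_2<\infty$. We define
$$
p(P):=\inf\{p\ge1:\ |R|_p<\infty\}.\tag{1}
$$

**Lemma 1.** *There are $C,\kappa$, depending only on $n$ and the ports, with the following property. If $E$ is supported on words of length at most $\ell$, then $\|E_{\mathbb G}\|_2\le C(1+\ell)^\kappa|E|_2$. If moreover $E$ has at most $M$ nonzero values, each of norm at most $\lambda$, then*
$$
\|E_{\mathbb G}\|_q\le C(1+\ell)^\kappa\lambda M^{1-1/q},\qquad 2\le q\le\infty .
$$
*For each fixed $E$, the last bound also holds w.h.p. for $\|E_NJ_0\|_q$.*

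*Proof.* The first bound is the rapid decay inequality for groups with a free subgroup of finite index (Haagerup, 1979; Jolissaint, 1990), applied to each matrix entry. By Theorem 3 of Bordenave and Collins (2019), $\|E_NJ_0\|_2\to\|E_{\mathbb G}\|_2$ in probability for every fixed, finitely supported scalar kernel. This gives the remaining claims for $q=2$. For $q=\infty$ both norms are at most $2\lambda M$. The Riesz–Thorin theorem gives the other cases. ∎

**Lemma 2.** *If $g\ne g'$ and $|g|+|g'|\le\ell\le N/4$, then $\Pr(1g=1g')\le2\ell^2/N$.*

*Proof.* Follow the reduced word of $gg'^{-1}$ from agent $1$, revealing links as they are used. Until an agent is revisited, each step uses a new link, whose endpoint is uniform among at least $N/2$ agents. Each of the at most $\ell$ steps thus causes the first revisit with probability at most $2\ell/N$. ∎

**Lemma 3.** *Let $A,A^\tau$ have norm at most $L$ on a finite-dimensional complex normed space, and let $\Delta(s):=sI-A-e^{-s\tau}A^\tau$. If $\|\Delta(s)^{-1}\|\le M$ on $\mathbb C_+$, then the fundamental solution of $\dot z(t)=Az(t)+A^\tau z(t-\tau)$ has norm at most $Ce^{-\sigma t}$. Here $C,\sigma>0$ depend only on $L,M,\tau$.*

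*Proof.* A Neumann series gives $\|\Delta(s)^{-1}\|\le2M$ for $\operatorname{Re}s\ge-\sigma$, for some $\sigma\in(0,1]$. In this half-plane,
$$
\Delta(s)^{-1}-(s+2)^{-1}I=(s+2)^{-1}\Delta(s)^{-1}(2I+A+e^{-s\tau}A^\tau)
$$
has norm at most $C/(1+|s|^2)$. Invert the Laplace transform along $\operatorname{Re}s=-\sigma$. ∎

## 3. Statement of the control problem

Let $x_i\in\mathbb R^n$ be the deviation of agent $i$ from the desired solution, with dynamics
$$
\dot x_i=f(x_i)+u_i+w_i(t)+\bar d_i(t).\tag{2}
$$
Here $\bar d_i$ is a polynomial of degree less than $m$, so that $m=2$ covers ramps. The residual disturbance $w_i$ is bounded and piecewise continuous. Fix a finite set $\mathcal S\subset\mathbb G$ containing $o$, and let $\xi_i:=(x_{ig})_{g\in\mathcal S}$. The multiplex protocol is
$$
\begin{aligned}
u_i&=h_0(\xi_i(t),\xi_i(t-\tau))+r_{i,1},\\
\dot r_{i,k}&=h_k(\xi_i(t),\xi_i(t-\tau))+r_{i,k+1},\qquad k=1,\dots,m,
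\end{aligned}\tag{3}
$$
with $r_{i,m+1}:=0$ and $\tau\ge0$. The functions $f,h_0,\dots,h_m$ are independent of $N$, twice continuously differentiable, globally Lipschitz and zero at the origin. Layers may use the same ports, disjoint ports, or overlapping sets of ports.

We treat two configurations.

- In the *leader–follower* configuration the error is $x$, and we set $J:=I$.
- In the *leaderless* configuration, $f=0$ and each $h_k$ is unchanged when a common vector is added to all blocks of either argument. The error is the disagreement $J_0x$, and we set $J:=J_0$.

Following Xie and Russo (2022a,b), put $\zeta_{i,k}:=r_{i,k}+\bar d_i^{(k-1)}$ and $z_i:=(x_i,\zeta_{i,1},\dots,\zeta_{i,m})$. The polynomials then disappear from the dynamics, and $y:=Jz$ satisfies
$$
\dot y(t)=A_Ny(t)+A_N^\tau y(t-\tau)+J\nu(y(t),y(t-\tau))+J\tilde w(t).\tag{4}
$$
Here $A_N,A_N^\tau$ are the Jacobians at the origin and $\tilde w_i:=(w_i,0,\dots,0)$. For every $q$, the remainder obeys
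$$
|\nu(y,y')|_q\le C(|y|_q^2+|y'|_q^2).\tag{5}
$$
The *linearised network* is (4) with $\nu=0$. We write $Z_N(t)$ for its fundamental solution composed with $J$, and $\Delta_N(s)$ for its characteristic matrix.

Let $F$ be the Jacobian of $f$ at the origin. Let $H_k(s)$ be the kernel whose value at $g\in\mathcal S$ is $\partial h_k/\partial x_{ig}(t)+e^{-s\tau}\partial h_k/\partial x_{ig}(t-\tau)$, evaluated at the origin. Define
$$
P(s):=s^m(sI-F)\delta_o-\sum_{k=0}^ms^{m-k}H_k(s).\tag{6}
$$
The equation $\Delta_N(s)z=(v_0,\dots,v_m)$ is equivalent to
$$
\begin{gathered}
P_N(s)x=\sum_{k=0}^ms^{m-k}v_k,\qquad \zeta_1=(sI-F-H_{0,N})x-v_0,\\
\zeta_{k+1}=s\zeta_k-H_{k,N}x-v_k\quad(1\le k<m).
\end{gathered}\tag{7}
$$
Hence $P_N(s)^{-1}$ is a block of $\Delta_N(s)^{-1}$. Conversely, for bounded $s$, a bound on the former gives a bound on the latter. These statements also hold on the range of $J$. The transfer matrix from $w$ to $Jx$ is $s^mP_N(s)^{-1}J$.

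**Remark 1.** In the leader–follower configuration, $x_i$ may stack a fixed cell of different agents, only some of which see the leader. The random topology is then a random lift of a heterogeneous multiplex network.

### 3.1 Control goal

Initial functions are continuous. Write $\|y_0\|:=\sup_{-\tau\le t\le0}|y(t)|_\infty$ and $\|w\|:=\sup_t|w(t)|_\infty$.

**Definition 1.** The protocol is *scalable* on a family of topologies if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K$ such that all solutions, on every member of the family, satisfy
$$
|y(t)|_\infty\le\beta(\|y_0\|,t)+\gamma(\|w\|).\tag{8}
$$

This is the full-state estimate established in the proof of Xie and Russo (2022a). For $w=0$ it expresses the rejection of the polynomials.

To quantify amplification, start from $y_0=0$. We let $\Gamma_N^{(q)}$ be the least constant such that $\sup_t|Jx(t)|_q\le\Gamma_N^{(q)}\sup_t|w(t)|_q$ in the linearised network. The *peak gain* is $\Gamma_N^{(\infty)}$. For the nonlinear network, $D_N(\eta)$ is the supremum of $|Jx(t)|_\infty$ over $t\ge0$ and $\|w\|\le\eta$. Our goal is to find how these quantities depend on $N$.

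## 4. Technical results

The main step is to show that the index (1) determines the size of the inverse on a large random network.

**Lemma 4.** *Let $P$ be a finitely supported kernel with $P_{\mathbb G}$ invertible on $\ell^2$, and let $p_0:=p(P)$. Write $G_N:=P_N^{-1}J_0$ whenever $P_N$ is invertible on the range of $J_0$.*

*(a) We have $p_0\le\bar p<2$, where $\bar p$ depends only on the ports and on upper bounds for the word lengths in the support of $P$ and for $\|P_{\mathbb G}\|_2\|P_{\mathbb G}^{-1}\|_2$.*

*(b) If $2\le q<\infty$ and $1/q>1-1/p_0$, then w.h.p. $G_N$ exists and $\|G_N\|_q\le C$.*

*(c) If $p_0>1$, $2\le q\le\infty$ and $\varepsilon>0$, then w.h.p. $\|G_N\|_q\ge N^{1-1/p_0-1/q-\varepsilon}$.*

*Proof. Step 1: decay.* We use the argument of Demko et al. (1984). Scale $P$ so that $\|P_{\mathbb G}\|_2=1$. Then $P_{\mathbb G}^{-1}=\sum_k(I-P_{\mathbb G}^*P_{\mathbb G})^kP_{\mathbb G}^*$. The terms decay geometrically, and the $k$-th is supported on words of length $O(k+1)$. Hence
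$$
\sum_{|g|=\ell}\|R(g)\|^2\le Ce^{-2c\ell}.\tag{9}
$$
By Hölder's inequality, $\sum_{|g|=\ell}\|R(g)\|^p\le C\operatorname{card}(\mathcal A)^{\ell(1-p/2)}e^{-pc\ell}$ for $p\le2$. This is summable for some $p<2$, which proves (a).

*Step 2: truncation by size.* For small $\lambda>0$, let $S_\lambda:=\{g:\|R(g)\|>\lambda\}$ and $M(\lambda):=\operatorname{card}S_\lambda\ge1$. Let $R^\lambda$ be the restriction of $R$ to $S_\lambda$, and set
$$
E^\lambda:=\delta_o-R^\lambda*P=(R-R^\lambda)*P.\tag{10}
$$
By the first expression and (9), $E^\lambda$ is supported on at most $CM(\lambda)$ words, of length at most $C\log(1/\lambda)$. By the second, its values have norm at most $C\lambda$. For $1<p\le2$ and $1/p+1/q=1$, Lemma 1 gives
$$
\|E^\lambda_{\mathbb G}\|_q\le\Theta_p(\lambda):=C\lambda M(\lambda)^{1/p}\log^\kappa(1/\lambda),\tag{11}
$$
with $C$ independent of $p$ and $\lambda$. For fixed $\lambda$, the same bound holds w.h.p. for $E_N^\lambda J_0$.

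For every $p_1>p_0$ we have $M(\lambda)\le|R|_{p_1}^{p_1}\lambda^{-p_1}$. Thus, if $p>p_0$, we can fix $\lambda$ with $\Theta_p(\lambda)\le1/2$. Then w.h.p. $R_N^\lambda P_N=I-E_N^\lambda$ is invertible on the range of $J_0$. So is $P_N$, and $\|G_N\|_q\le4|R^\lambda|_1$. This proves (b).

*Step 3: counting at every scale.* Let $1<p<p_0$, and suppose that $\Theta_p(\lambda)<1$ for one small $\lambda$. Since $\Theta_2\le\Theta_p$, the series $\sum_k(E^\lambda_{\mathbb G})^kR^\lambda_{\mathbb G}$ converges on $\ell^2$, with sum $R_{\mathbb G}$. It also converges on $\ell^q$. Hence $|\sum_gR(g)v_g|\le C|v|_q$ for all finitely supported $v$. By duality $|R|_p<\infty$, a contradiction.

Therefore $\Theta_p(\lambda)\ge1$ for all small $\lambda$. Together with the upper bound of Step 2, this shows that, if $p_0>1$,
$$
M(\lambda)=\lambda^{-p_0+o(1)}\qquad(\lambda\to0).\tag{12}
$$

*Step 4: excluding cancellation.* Fix $\varepsilon\in(0,1/2)$ and take the two thresholds
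$$
\lambda:=N^{-(1-\varepsilon)/p_0}\ <\ \mu:=N^{-(1-2\varepsilon)/p_0}.
$$
By (12), $M(\lambda)=N^{1-\varepsilon+o(1)}$ and $M(\mu)=N^{1-2\varepsilon+o(1)}$. All words used below have length $O(\log N)$. By (a) and (b), w.h.p. $\|G_N\|_2\le C$, and (10) gives
$$
G_N=R_N^\lambda-R_N^\lambda\Pi+E_N^\lambda G_N.\tag{13}
$$
We examine the first block row of each term.

Call $g\in S_\mu$ *isolated* if $1g\ne1g'$ for all $g'\in S_\lambda\setminus\{g\}$. By Lemma 2, the expected fraction of words in $S_\mu$ that are not isolated is at most $CM(\lambda)\log^2N/N$, which tends to zero. So w.h.p. at least half are isolated. Isolated words lead to distinct agents. For each of them the $(1,1g)$ block of $R_N^\lambda$ equals $R(g)$, whose norm exceeds $\mu$.

Every block of $R_N^\lambda\Pi$ equals $N^{-1}\sum_{g\in S_\lambda}R(g)$. Its norm is at most $N^{-1}\lambda^{1-p_1}|R|_{p_1}^{p_1}$ for each $p_1>p_0$. It is therefore at most $\lambda N^{-\varepsilon+o(1)}$, which is eventually below $\mu/4$.

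The squared Frobenius norm of the first block row of $E_N^\lambda$ is at most $C\lambda^2$ times the number of pairs $g,g'$ in the support of $E^\lambda$ with $1g=1g'$. By Lemma 2, this number has expectation at most
$$
CM(\lambda)\bigl(1+M(\lambda)\log^2N/N\bigr)\le CM(\lambda).
$$
By Markov's inequality it is w.h.p. at most $M(\lambda)\log N$. Since $\|G_N\|_2\le C$, the number of blocks of norm above $\mu/4$ in the first block row of $E_N^\lambda G_N$ is then at most
$$
C(\lambda/\mu)^2M(\lambda)\log N=N^{1-\varepsilon-2\varepsilon/p_0+o(1)}.
$$
This is $o(M(\mu))$ because $p_0<2$.

By (13), w.h.p. the first block row of $G_N$ has at least $M(\mu)/4$ blocks of norm at least $\mu/2$. Duality, applied to one of its $n$ scalar rows, gives
$$
\|G_N\|_q\ge c\mu M(\mu)^{1-1/q}=N^{(1-2\varepsilon)(1-1/p_0-1/q)+o(1)}.
$$
As $\varepsilon$ is arbitrary, (c) follows. ∎

We can now state the main result.

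**Proposition 1.** *Consider (2)–(3) on the random topology, and assume:*

- **C1** *$P_{\mathbb G}(s)$ is invertible on $\ell^2$ for every $s\in\mathbb C_+$;*
- **C2** *in the leader–follower configuration, $\bar P(s):=\sum_gP(s)(g)$ is nonsingular for every $s\in\mathbb C_+$.*

*Define the amplification exponent*
$$
\alpha:=\sup_{\omega\in\mathbb R}\Bigl(1-\frac1{p(P(\mathrm i\omega))}\Bigr).\tag{14}
$$
*Then $0\le\alpha<1/2$, and omitting finitely many frequencies does not change the supremum. Moreover:*

*(i) For every $q\in[2,\infty]$,*
$$
\Gamma_N^{(q)}=N^{\max\{\alpha-1/q,\,0\}+o(1)}.
$$
*In particular, the peak gain is $N^{\alpha+o(1)}$.*

*(ii) For each $\varepsilon>0$ there are $C,c,\sigma>0$ such that, w.h.p., every solution of the nonlinear network with $\|y_0\|+\|w\|\le cN^{-\alpha-\varepsilon}$ satisfies*
$$
|y(t)|_\infty\le CN^{\alpha+\varepsilon}\bigl(e^{-\sigma t}\|y_0\|+\|w\|\bigr).
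$$
*For linear networks the smallness condition is not needed.*

*(iii) For every $b>\alpha$, $D_N(N^{-b})=N^{\alpha-b+o(1)}$.*

*Proof.* We have $s^{-m-1}P(s)\to\delta_o$ as $|s|\to\infty$ in $\mathbb C_+$. By C1, the condition number of $P_{\mathbb G}(s)$ is thus bounded on $\mathbb C_+$, and Lemma 4(a) gives $\alpha<1/2$.

Let $G_N(s):=P_N(s)^{-1}J_0$. A bound from Lemma 4(b) at one point extends, by a Neumann series, to a disc whose radius is independent of $N$. It therefore holds w.h.p. uniformly on any compact set of points where that lemma applies.

*Step 1: finitely many frequencies can be omitted.* Let $\alpha'$ be the supremum in (14) with a finite set removed, and let $\omega_0$ belong to that set. For small $\rho$, w.h.p. $G_N$ is analytic on $|s-\mathrm i\omega_0|\le\rho$, with
$$
\|G_N\|_\infty\le\sqrt N\|G_N\|_2\le C\sqrt N.
$$
Fix small $\varepsilon,\rho'>0$. On the slit $\mathrm i[\omega_0+\rho',\omega_0+\rho]$, Lemma 4(b) with $1/q=\alpha'+\varepsilon$ gives $\|G_N\|_\infty\le CN^{\alpha'+\varepsilon}$ w.h.p.

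The function $\log\|G_N\|_\infty$ is subharmonic. The harmonic measure of the slit, seen from the centre of the disc, tends to one as $\rho'\to0$. For small $\rho'$ we obtain $\|G_N(\mathrm i\omega_0)\|_\infty\le CN^{\alpha'+2\varepsilon}$ w.h.p. Lemma 4(c) then forces $1-1/p(P(\mathrm i\omega_0))\le\alpha'$.

*Step 2: uniform stability for $2\le q<1/\alpha$.* For large $|s|$ in $\mathbb C_+$ we have $\|\Delta_N(s)^{-1}\|_q\le2/|s|$. On the remaining compact set we use (7), Lemma 4(b) and, if $J=I$, the fact that $P_N$ acts as $\bar P$ on the range of $\Pi$.

With the exponent $2$, these show that w.h.p. $\Delta_N(s)$ is invertible on the range of $J$ throughout $\mathbb C_+$. With the exponent $q$, they bound the $q$-norm of the inverse on the imaginary axis. The maximum principle extends this bound to $\mathbb C_+$, and Lemma 3 gives, w.h.p.,
$$
\|Z_N(t)\|_q\le Ce^{-2\sigma t}\qquad(t\ge0).\tag{15}
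$$

*Step 3: proof of (i).* By (15), $\Gamma_N^{(q)}\le C$ for $2\le q<1/\alpha$. For any other $q$, take $q_1\in[2,1/\alpha)$. Comparison of norms gives
$$
\Gamma_N^{(q)}\le N^{1/q_1-1/q}\,\Gamma_N^{(q_1)}.
$$
Letting $1/q_1$ decrease to $\alpha$ proves the upper bound.

For the lower bound, apply the real and imaginary parts of $w(t)=e^{s(t-T)}v$ on $[0,T]$, and let $T\to\infty$. This gives
$$
|s|^m\|P_N(s)^{-1}J\|_q\le2\Gamma_N^{(q)}\qquad(s\in\mathbb C_+).
$$
A large fixed real $s$ shows that $\Gamma_N^{(q)}\ge c$. If $\alpha>0$, Step 1 provides frequencies $\omega\ne0$ at which (14) is approached. Lemma 4(c) at these frequencies completes the proof of (i).

*Step 4: the nonlinear network.* We may take $\varepsilon$ small and set $1/q=\alpha+\varepsilon$. Let
$$
Y:=\sup_{[-\tau,0]}|y|_q,\qquad V:=\sup_t|w|_q,\qquad \phi(t):=e^{-\sigma t}Y+V.
$$
By (15), the linearised solution with the same data satisfies $|y^{\rm lin}(t)|_q\le K_1\phi(t)$, where $K_1\ge1$ is independent of $N$. As long as $|y|_q\le2K_1\phi$, variation of constants and (5) give
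$$
|y(t)-y^{\rm lin}(t)|_q\le C(Y+V)\int_0^te^{-2\sigma(t-t')}\phi(t')\,dt'\le K_2(Y+V)\phi(t).\tag{16}
$$
If $K_2(Y+V)\le K_1/2$, continuity shows that $|y|_q\le2K_1\phi$ and (16) hold for all time. Since $Y\le N^{1/q}\|y_0\|$ and $V\le N^{1/q}\|w\|$, this proves (ii).

For (iii), choose $\varepsilon<(b-\alpha)/2$ and $Y=0$. For large $N$, (16) yields
$$
\bigl|D_N(N^{-b})-\Gamma_N^{(\infty)}N^{-b}\bigr|\le K_2N^{2(\alpha+\varepsilon-b)}.
$$
The exponent on the right is smaller than $\alpha-b$, so (iii) follows from (i). ∎

**Remark 2.** By (15), disturbances acting on $M$ agents of the linearised network are amplified by at most $CM^{\alpha+\varepsilon}$. Thus a positive exponent coexists with a uniform eigenvalue margin, a bounded $H_\infty$ norm and a bounded response when a single agent is disturbed.

The next result describes when the amplification is bounded. It also shows that C1–C2 amount to uniform Euclidean stability.

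**Proposition 2.**

*(i) In the leader–follower configuration, fix $\beta$ and $\gamma$. If the probability that the random topology satisfies (8) does not tend to zero, then every topology satisfies (8).*

*(ii) Let $f$ and all $h_k$ be linear. In the leader–follower configuration, the protocol is scalable on all topologies if and only if C1 holds and the inverse kernel satisfies $|R(s)|_1<\infty$ for every $s\in\mathbb C_+$.*

*(iii) In either configuration, C1–C2 hold if and only if there are $C,\sigma>0$ such that, w.h.p., $\|Z_N(t)\|_2\le Ce^{-\sigma t}$ for all $t\ge0$.*

*Proof.* Call a topology *$\ell$-treelike* if $g\mapsto1g$ is injective for $|g|\le\ell$. For fixed $\ell$, this holds w.h.p. by Lemma 2.

(i) For each $\ell$ there is an $\ell$-treelike topology satisfying (8). Take a solution $z$ on an arbitrary topology, and an agent $i$. On the treelike topology, give agent $1g$ the initial function and residual disturbance of agent $ig$ for $|g|\le\ell$, and give zero data to the other agents. The resulting solution $\hat z$ has data no larger than those of $z$.

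Let $\rho\ge1$ bound the word lengths in $\mathcal S$, and put
$$
e_k(t):=\max_{|g|\le k\rho}\ \sup_{t'\le t}|\hat z_{1g}(t')-z_{ig}(t')|.
$$
For $(k+1)\rho\le\ell$, the Lipschitz property gives $e_k(t)\le L\int_0^te_{k+1}(t')\,dt'$. By Gronwall's inequality, both solutions are bounded up to time $t$ independently of $\ell$. Hence $e_0(t)\le C(t)(Lt)^k/k!$ with $k=\lfloor\ell/\rho\rfloor$. Letting $\ell\to\infty$ transfers (8) from $\hat z_1$ to $z_i$.

(ii) Suppose that $|R(s)|_1<\infty$ on $\mathbb C_+$. Inversion is continuous in the Banach algebra of summable kernels, so $|R(s)|_1$ is bounded on compact subsets. On every topology, $P_N(s)^{-1}=R_N(s)$. Then (7) and Lemma 3 give $\|Z_N(t)\|_\infty\le Ce^{-\sigma t}$, and (8) follows.

Conversely, assume (8). We have $\beta(1,T)\le1/2$ for some $T$, so linearity and time invariance give $\|Z_N(t)\|_\infty\le Ce^{-\sigma t}$. Taking Laplace transforms, $|P_N(s)v|_\infty\ge c|v|_\infty$ on $\mathbb C_+$.

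A finitely supported vector $v$ on $\mathbb G$ can be copied to a sufficiently treelike topology by $\hat v_{1g}:=v_g$. Then $P_N\hat v$ is the copy of $P_{\mathbb G}v$. Thus $P_{\mathbb G}(s)$ is uniformly bounded below on the space $c_0$ of vectors vanishing at infinity. It is invertible for large $|s|$, hence on all of $\mathbb C_+$ by the method of continuity. The inverse commutes with left translations, and its rows are bounded functionals on $c_0$. It is therefore given by a summable kernel, which also inverts $P_{\mathbb G}(s)$ on $\ell^2$.

(iii) Sufficiency is (15). Conversely, the exponential bound gives $|P_N(s)v|_2\ge c|Jv|_2$ on $\mathbb C_+$. For $J=I$, constant vectors yield C2. For a copied vector we have $|J\hat v|_2\to|v|_2$ as $N\to\infty$. So $P_{\mathbb G}(s)$ is uniformly bounded below on $\ell^2$, and the method of continuity yields C1. ∎

It remains to compute $\alpha$. For a nearest-neighbour protocol, write
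$$
P(s)=Q(s)\delta_o-\sum_{a\in\mathcal A}W_a(s)\delta_a .
$$
Consider the following equations in $n\times n$ matrices $X_o$ and $X_a$, $a\in\mathcal A$:
$$
X_o\Bigl(Q-\sum_{a}X_aW_{a^{-1}}\Bigr)=I,\qquad X_{a}\Bigl(Q-\sum_{a'\ne a^{-1}}X_{a'}W_{a'^{-1}}\Bigr)=W_{a}.\tag{17}
$$
These are the classical recursions for a resolvent on a tree (Figà-Talamanca and Steger, 1994; Bordenave and Collins, 2019, Lemma 11). Summing over reduced words, define
$$
\Lambda_p:=\lim_{\ell\to\infty}\Bigl(\sum_{a_1\cdots a_\ell}\|X_{a_1}\cdots X_{a_\ell}\|^p\Bigr)^{1/\ell},
$$
a variant of the $p$-norm joint spectral radius (Jia, 1995). Call a solution of (17) *admissible* if $\Lambda_2<1$.

**Proposition 3.** *Consider a nearest-neighbour protocol.*

*(i) If (17) has an admissible solution at $s$, this solution is unique and $P_{\mathbb G}(s)$ is invertible on $\ell^2$. Moreover, $|R(s)|_p<\infty$ if and only if $\Lambda_p<1$.*

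*(ii) Under C1, an admissible solution exists at all but finitely many $s\in\mathbb C_+$.*

*(iii) Suppose that the $X_a$ are scalars and $X_{a^{-1}}=0$ for directed ports $a$. Then $\Lambda_p<1$ if and only if*
$$
\sum_{a\ \rm directed}|X_a|^p+\sum_{a\ \rm undirected}\frac{|X_a|^p}{1+|X_a|^p}<1.\tag{18}
$$

*Proof.* (i) For a reduced word, set $R(a_1\cdots a_\ell):=X_oX_{a_1}\cdots X_{a_\ell}$. We have
$$
(R*P)(g)=R(g)Q-\sum_{a'}R(ga')W_{a'^{-1}}.
$$
The first equation in (17) makes this $I$ at $g=o$. The second makes it zero at every word ending in $a$. So $R*P=\delta_o$.

The sums defining $\Lambda_p$ are submultiplicative in $\ell$, so the limit exists and equals the infimum. As $X_o$ is invertible, $|R|_p<\infty$ exactly when $\Lambda_p<1$. If $\Lambda_2<1$, Lemma 1 applied to each sphere shows that $R_{\mathbb G}$ is bounded. It is a left inverse of $P_{\mathbb G}$. It is also a right inverse, because matrix algebras over a group von Neumann algebra are finite. Uniqueness follows from $X_o=R(o)$ and $X_a=R(o)^{-1}R(a)$.

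(ii) For large $|s|$, $s^{-m-1}Q$ is close to $I$ and $s^{-m-1}W_a$ is small. The implicit function theorem gives a solution with small $X_a$, which is admissible. Under C1 each $R(s)(g)$ is analytic near $\mathbb C_+$, so $\det R(s)(o)$ has finitely many zeros in $\mathbb C_+$. Away from them, put $X_o:=R(o)$ and $X_a:=R(o)^{-1}R(a)$. Equations (17) and the product formula persist by analytic continuation, and $|R|_2<\infty$ gives $\Lambda_2<1$.

(iii) Let $U$ be the sum of $|X_{a_1}\cdots X_{a_\ell}|^p$ over all reduced words, including $o$. Let $U_a$ be the contribution of the words ending in $a$. If $U<\infty$, then $U=1+\sum_aU_a$, where
$$
U_a=|X_a|^pU\quad(a\text{ directed}),\qquad U_a=|X_a|^p(U-U_a)\quad(a\text{ undirected}).
$$
So $U=1+\Phi U$, where $\Phi$ is the left side of (18), and $\Phi<1$. Conversely, if $\Phi<1$, these equations have a finite nonnegative solution. By induction on the length, it dominates all partial sums. ∎

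**Remark 3.** By Proposition 1, the exceptional points in (ii) do not affect $\alpha$. The simplest case has scalar coefficients, only directed ports, and $W_{a^{-1}}=0$ for each port $a$. Then $X_o=1/Q$ and $X_a=W_a/Q$ for large $|s|$. Under C1 the identity $QR(o)=1$ continues to $\mathbb C_+$, so there are no exceptional points. Everything is therefore decided by the inequality
$$
\sum_a|W_a(s)|^p<|Q(s)|^p.\tag{19}
$$
Its validity on $\mathbb C_+$ for $p=2$ is C1, and for $p=1$ it is the scalability condition. Under C1–C2, $\alpha=1-1/p^*$, where $p^*$ is the infimum of the $p\ge1$ for which (19) holds on the imaginary axis.

## 5. Application

### Robot dynamics.

We return to the unicycle formation of Xie and Russo (2022a). After feedback linearisation and feedforward of the reference speed, the error $x_i\in\mathbb R^2$ of the hand position satisfies (2) with $f=0$. We take $m=2$ to reject ramps, and $\tau=0$ to obtain explicit expressions.

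### Protocol design.

Layer $j\in\{0,1,2\}$ uses a set $\mathcal P_j$ of $d\ge2$ directed ports, with
$$
h_j=k_j\Bigl(-(1-\theta)x_i+\frac\theta d\sum_{a\in\mathcal P_j}\tanh(x_{ia}-x_i)\Bigr),\qquad(k_0,k_1,k_2)=(3,3,1).
$$
The hyperbolic tangent acts componentwise. The parameter $\theta\in[0,1]$ is the share of feedback taken from neighbours, and $\theta=1$ is the leaderless case. Here
$$
Q(s)=(s+1)^3,\qquad \bar P(s)=s^3+(1-\theta)(3s^2+3s+1).
$$
For $\theta<1$, the Routh criterion shows that C2 holds exactly when $\theta<8/9$. As $Q$ is Hurwitz, it suffices to check (19) on the imaginary axis.

### Layers with a common topology.

If $\mathcal P_0=\mathcal P_1=\mathcal P_2$, then $X_a=\theta T/d$ with $T(s):=(3s^2+3s+1)/(s+1)^3$. The function
$$
|T(\mathrm i\omega)|^2=\frac{1+3\omega^2+9\omega^4}{(1+\omega^2)^3}
$$
has maximum $81/49$, at $\omega^2=4/3$. Condition (19) becomes $d^{1-p}(9\theta/7)^p<1$, so C1 always holds.

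The linearised leader–follower formation is scalable exactly when $\theta<7/9$. For $7/9\le\theta<8/9$, and for $\theta=1$,
$$
\alpha=\frac{\log(9\theta/7)}{\log d}.
$$
For example, with $d=3$ the leaderless formation has $\alpha\approx0.229$.

### Layers with independent topologies.

If the $\mathcal P_j$ are disjoint, (19) becomes
$$
\theta^pd^{1-p}\bigl((3\omega^2)^p+(3\omega)^p+1\bigr)<(1+\omega^2)^{3p/2}\qquad(\omega\ge0).\tag{20}
$$
For $p=1$, the critical frequency is the positive root of $\omega^3+2\omega^2-\omega-1=0$. The scalability threshold for $\theta$ drops from $7/9$ to about $0.395$.

Take $d=3$ and $\theta=3/4$. Conditions C1–C2 hold, and numerical evaluation of (20) gives $p^*\approx1.44$ and $\alpha\approx0.30$. With a common topology, the same gains give a bounded peak gain.

### Removing the power law without a leader.

Let $L:=\delta_o-d^{-1}\sum_a\delta_a$, summed over $d\ge2$ directed ports. Give the three layers the linear couplings $-3L_Nx$, $-3L_N^2x$ and $-L_N^3x$. Then $P(s)=(s\delta_o+L)^3$, which is the serial consensus structure of Hansson and Tegling (2023).

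By (19), the factor $s\delta_o+L$ is invertible on $\ell^2$ for $s\in\mathbb C_+$, and has a summable inverse there for $s\ne0$. The same holds for its cube. Proposition 1 gives $\alpha=0$. With relative measurements over three hops, this leaderless formation therefore rejects ramps w.h.p., with peak gain $N^{o(1)}$.

## 6. Conclusions

On random regular multiplex topologies, a linearised network of identical agents that is uniformly stable in the Euclidean norm has peak gain $N^{\alpha+o(1)}$, with $\alpha<1/2$ given by (14). The same exponent describes the nonlinear response to disturbances of amplitude $N^{-b}$ for $b>\alpha$. For linear leader–follower networks, scalability is equivalent to summability of the inverse kernel on $\mathbb C_+$.

The analysis does not resolve the factor $N^{o(1)}$, the growth when C1 fails, or the nonlinear response to larger disturbances. Time-varying delays and random layers with unbounded degrees also remain open.
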